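# On Exact Step Size and Batch Size Conditions for MCMC Proximal Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which step sizes $\gamma_n$ and batch sizes $m_n$ guarantee convergence of the proximal gradient algorithm when the gradient is estimated by Markov chain Monte Carlo. Let the sampler be geometrically ergodic and Hölder of order $\alpha\in[0,1]$ in the parameter. For monotone schedules, the iterates converge almost surely on every such convex problem if and only if $\sum\gamma_n=\infty$, $\sum\gamma_n^2/m_n<\infty$ and $\sum(\gamma_n/m_n)^{1+\alpha}<\infty$. The domain may be unbounded. For Lipschitz samplers the third condition is redundant, and the first two suffice for arbitrary schedules. We also prove non-asymptotic bounds, with a matching lower bound for constant schedules.

**Keywords:** Proximal gradient; controlled Markov chains; Monte Carlo bias; lower bounds.

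## 1. Introduction

We consider the problem
$$\textbf{(P)}\qquad \min_{\theta\in\mathbb R^d}F(\theta),\qquad F=f+g,$$
when $\nabla f(\theta)$ is an integral against a law that can only be sampled by Markov chain Monte Carlo (MCMC). Penalized likelihood inference for Gibbs measures is the standard example. Two assumptions are in force throughout.

**H1.** $g:\mathbb R^d\to[0,\infty]$ is proper, convex and lower semicontinuous, with domain $\Theta$. The function $f:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, $L>0$.

**H2.** The set $\mathcal L$ of minimizers of $F$ is not empty.

Let $\operatorname{Prox}_{\gamma,g}(\theta)$ be the minimizer of $g+\|\cdot-\theta\|^2/(2\gamma)$.

**Algorithm 1.** Fix $\theta_0\in\Theta$ and deterministic steps $0<\gamma_n\le\bar\gamma<2/L$. Given an estimate $H_{n+1}$ of $\nabla f(\theta_n)$, set
$$\theta_{n+1}=\operatorname{Prox}_{\gamma_{n+1},g}(\theta_n-\gamma_{n+1}H_{n+1}).$$

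In the MCMC version, $H_{n+1}$ is an average over $m_{n+1}$ steps of a chain with kernel $P_{\theta_n}$, started where the previous batch ended. This estimate is biased.

Atchadé, Fort and Moulines (2017), hereafter AFM, proved two convergence theorems for this scheme. Both assume that $\Theta$ is bounded, $\gamma_n\le1/L$ and $\sum\gamma_n=\infty$.

- Their Theorem 4 treats constant batches. It requires $\sum\gamma_n^2<\infty$, $\sum|\gamma_{n+1}-\gamma_n|<\infty$, a sampler that is Lipschitz in $\theta$, and $\|\operatorname{Prox}_{\gamma,g}(\theta)-\theta\|\le C\gamma$.
- Their Theorem 6 allows any batches and needs no continuity of the sampler, but requires $\sum\gamma_n/m_n<\infty$.

Thus $\gamma_n\asymp n^{-0.7}$ is covered with a constant batch, but not with the larger batches $m_n\asymp n^{0.2}$.

We show that, for a sampler of Hölder order $\alpha$, the right conditions are
$$\sum_n\gamma_n=\infty,\qquad \sum_n\frac{\gamma_n^2}{m_n}<\infty,\qquad \sum_n\Big(\frac{\gamma_n}{m_n}\Big)^{1+\alpha}<\infty.\tag{C}$$
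Theorem 3 proves sufficiency. It contains both results above, and it drops the conditions on $\Theta$, on the proximal map and on the variation of the steps. Theorem 5 proves necessity for every monotone schedule. For $\gamma_n=cn^{-a}$ and $m_n=\lceil n^b\rceil$, with $0\le a\le1$ and $b\ge0$, the comparison is:

| Sampler | AFM (sufficient) | This paper (necessary and sufficient) |
|---|---|---|
| $\alpha=1$ | $a+b>1$, or $b=0$ and $a>1/2$ | $2a+b>1$ |
| $0<\alpha<1$ | $a+b>1$ | $2a+b>1$ and $a+b>1/(1+\alpha)$ |
| $\alpha=0$ | $a+b>1$ | $a+b>1$ |

Theorem 3 also sharpens the non-asymptotic bounds of AFM. Theorem 6 shows that the new bound in expectation has the exact worst-case order for constant schedules.

For one sample per iteration and no proximal step, conditions of the type $\sum\gamma_n^{1+\alpha}<\infty$ are classical; see Benveniste et al. (1990), Andrieu et al. (2005) and Fort et al. (2016). Later work treats other gradient estimators (Fort et al., 2019; Dorfman and Levy, 2022), non-convex objectives (Majewski et al., 2018; Karimi et al., 2019), and nonexpansive iterations driven by a fixed chain (Blaser and Zhang, 2024). We know of no earlier result that gives the joint dependence on $\gamma_n$ and $m_n$ in (C), or its converse.

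The third condition is not what a direct continuity estimate gives. The parameter moves by about $\gamma_n/\sqrt{m_n}$ per iteration, which suggests the stronger requirement $\sum\gamma_n^{1+\alpha}m_n^{-1-\alpha/2}<\infty$. Two observations close the gap. First, the final state of a batch remembers only the last few samples, and each of these moves the parameter by about $\gamma_n/m_n$. Second, the error caused by the change of the target law telescopes, up to a remainder of higher order.

Section 2 gives a deterministic result, Section 3 the MCMC results, and Section 4 an application. Section 5 contains the proofs.

## 2. Perturbed proximal gradient algorithms with telescoping errors

Let $\eta_{n+1}=H_{n+1}-\nabla f(\theta_n)$, and let $\hat\theta_n=\operatorname{Prox}_{\gamma_{n+1},g}(\theta_n-\gamma_{n+1}\nabla f(\theta_n))$ be the exact update. Given any vectors $r_n$, define $\zeta_{n+1}$ by
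$$\gamma_{n+1}\eta_{n+1}=r_n-r_{n+1}+\zeta_{n+1}.\tag{1}$$
Fix $\theta_\star\in\mathcal L$, put $\kappa=1-\bar\gamma L/2\in(0,1)$, and write
$$V_n=\|\theta_n-\theta_\star-r_n\|^2,\qquad \Phi_n=F(\theta_n)-\min F,\qquad \delta_{n+1}=\|\hat\theta_n-\theta_n\|,$$
$$Q_{n+1}=\|r_n\|^2+\|r_{n+1}\|^2+\|\zeta_{n+1}\|^2.$$

**Lemma 1.** *We have $\|\hat\theta_n-\theta_\star\|\le\|\theta_n-\theta_\star\|$, and*
$$V_{n+1}\le V_n-2\kappa\gamma_{n+1}\Phi_{n+1}-\frac{\kappa^2}4\delta_{n+1}^2-2\langle\hat\theta_n-\theta_\star,\zeta_{n+1}\rangle+\frac7{\kappa^2}Q_{n+1},\tag{2}$$
$$\frac{\kappa\,\delta_{n+1}^2}{4\gamma_{n+1}}\le\Phi_n-\Phi_{n+1}+\frac{\gamma_{n+1}}\kappa\|\eta_{n+1}\|^2.\tag{3}$$

*Proof.* See Section 5.1.

The negative term in $\delta_{n+1}^2$ will take the place of the condition of AFM on the proximal map.

**Theorem 2.** *Suppose that $\sum\gamma_n=\infty$, $\sum Q_n<\infty$, and that the series $\sum\zeta_{n+1}$ and $\sum\langle\hat\theta_n,\zeta_{n+1}\rangle$ converge. Then $\theta_n$ converges to a point of $\mathcal L$, and $\sum\gamma_n\Phi_n<\infty$.*

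*Proof.* See Section 5.1.

Theorem 2 of AFM is the case $r_n=0$, $\bar\gamma=1/L$.

## 3. MCMC proximal gradient algorithm

**H3.** For $\theta\in\Theta$, $P_\theta$ is a Markov kernel on a measurable space $\mathsf X$ with invariant law $\pi_\theta$, and $\nabla f(\theta)=\int H_\theta\,d\pi_\theta$. Both $H_\theta(x)$ and $P_\theta(x,\cdot)$ are measurable in $(\theta,x)$. The batch sizes $m_n\ge1$ and the initial state $X_0$ are deterministic. Given the $\sigma$-field $\mathcal F_n$ of the first $n$ batches, $(X_{n+1}^{(j)})_{0\le j\le m_{n+1}}$ is a $P_{\theta_n}$-chain started at $X_n$, and
$$H_{n+1}=\frac1{m_{n+1}}\sum_{j=1}^{m_{n+1}}H_{\theta_n}(X_{n+1}^{(j)}),\qquad X_{n+1}=X_{n+1}^{(m_{n+1})}.$$

Put $\bar H_\theta=H_\theta-\nabla f(\theta)$. For measurable $W\ge1$, let $|h|_W=\sup_x\|h(x)\|/W(x)$ and $\|\mu\|_W=\sup_{|h|_W\le1}|\mu h|$.

**H4.** There are $W$, $p\ge2$, $K<\infty$ and $\rho\in(0,1)$ such that, for all $\theta\in\Theta$, $x\in\mathsf X$ and $k\ge0$,
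$$|\bar H_\theta|_W\le K,\qquad P_\theta W^p\le\rho W^p+K,\qquad\|P_\theta^k(x,\cdot)-\pi_\theta\|_W\le K\rho^kW(x).$$

**H5($\alpha$).** For all $\theta,\theta'\in\Theta$,
$$|\bar H_\theta-\bar H_{\theta'}|_W+\sup_x\frac{\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|_W}{W(x)}\le K\|\theta-\theta'\|^\alpha.$$

Here $\alpha\in[0,1]$ and $t^0=1$, so H5(0) follows from H4 after enlarging $K$. The ergodicity assumption of AFM implies H4, and their Lipschitz assumption implies H5(1). We write
$$w_n=\gamma_n/m_n$$
for the weight of one sample of batch $n$.

### 3.1 Sufficient conditions

**Theorem 3.** *Assume H1–H4 and H5($\alpha$). If $0<\alpha<1$, assume also that $w_n$ is nonincreasing.*

*(i) Under (C), almost surely $\theta_n$ converges to a point of $\mathcal L$ and $\sum\gamma_n\Phi_n<\infty$.*

*(ii) Suppose that $\Theta$ is bounded and, if $0<\alpha<1$, that $g$ is bounded on $\Theta$. For $a_1,\dots,a_n\ge0$, set*
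$$S_n=\frac{a_1}{\gamma_1}+\sum_{k=2}^n\Big|\frac{a_k}{\gamma_k}-\frac{a_{k-1}}{\gamma_{k-1}}\Big|,\qquad U_n=S_n+\sum_{k=1}^na_k\Big(\frac{\gamma_k}{m_k}+\frac{\gamma_k^\alpha}{m_k^{1+\alpha}}\Big).$$
*Then, for $1\le q\le p/2$,*
$$\sum_{k=1}^na_k\,\mathbb E\Phi_k\le CU_n,\qquad \Big\|\sum_{k=1}^na_k\Phi_k\Big\|_{L^q}\le CU_n+C\Big(\sum_{k=1}^n\frac{a_k^2}{m_k}\Big)^{1/2}.$$
*The constant depends only on $d,L,\bar\gamma,\alpha,p,K,\rho,W(X_0)$, the diameter of $\Theta$ and, if $0<\alpha<1$, $\sup_\Theta F-\min F$.*

*Proof.* See Section 5.3.

For $\alpha=1$, these are the conditions and bounds that AFM obtain for *unbiased* sampling. All their additional bias terms disappear, whatever the batch sizes. By convexity, (ii) also bounds the error of the weighted average of the iterates.

Uniformity in $\theta$ is needed only to keep the iterates bounded.

**Corollary 4.** *In Theorem 3(i), suppose that H4 and H5($\alpha$) hold only on each bounded subset of $\Theta$, with constants depending on the subset. Then the conclusion holds almost surely on $\{\sup_n\|\theta_n\|<\infty\}$.*

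*Proof.* See Section 5.3.

### 3.2 Necessary conditions and lower bounds

Call the schedule *monotone* if $m_n$ is nondecreasing and $w_n$ is nonincreasing.

**Theorem 5.** *Fix $\alpha\in[0,1]$ and a monotone schedule that violates (C). There is a problem satisfying H1–H4 and H5($\alpha$) on which, almost surely, $\theta_n$ does not converge to a point of $\mathcal L$. It has $d\le3$, $\Theta$ compact, $g$ Lipschitz on $\Theta$, $\mathsf X$ finite, and $\pi_\theta$ independent of $\theta$.*

*Proof.* See Section 5.4.

This is a worst-case statement, and the examples for the last two conditions have many minimizers. The same quantities also govern the objective values.

Let $\mathcal C_\alpha$ be the class of problems and initial points satisfying H1–H4 and H5($\alpha$) with $d\le2$, $L=1$, $W\equiv1$, $p=2$, $K=8$, $\rho=1/2$, and with the diameter of $\Theta$ and $\sup_\Theta F-\min F$ at most $2$.

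**Theorem 6.** *Let $\gamma_k=\gamma\le1/2$, $m_k=m$ and $n\gamma\ge1$. Up to constants depending only on $\alpha$,*
$$\mathcal E:=\sup_{\mathcal C_\alpha}\frac1n\sum_{k=1}^n\mathbb E\Phi_k\ \asymp\ \frac1{n\gamma}+\frac\gamma m+\frac{\gamma^\alpha}{m^{1+\alpha}}.$$

*Proof.* See Section 5.4.

With $N=nm$ samples, $\mathcal E$ is therefore of order $N^{-1/2}$ exactly when $\gamma/m\asymp N^{-1/2}$ and $m\gtrsim N^{(1-\alpha)/2}$. With a fixed batch, the best constant step gives $N^{-\alpha/(1+\alpha)}$.

## 4. Application to network structure estimation

In the graphical model of AFM (Section 4), $\pi_\theta(x)=Z_\theta^{-1}\exp\langle\theta,B(x)\rangle$ on a finite product space. The loss is $f(\theta)=\log Z_\theta-\langle\theta,\bar B\rangle$, where $\bar B$ is the empirical mean of $B$, and $g$ is an $\ell^1$ penalty restricted to a box. Here $H_\theta=B-\bar B$.

The transition probabilities of a Gibbs sweep are smooth in $\theta$ and bounded away from zero on the box. Hence H4 and H5(1) hold with $W\equiv1$. With $\gamma_n=c/\sqrt n$, Theorem 3 gives almost sure convergence for $m_n=\lceil\log^{1+\epsilon}(n+1)\rceil$, for any $\epsilon>0$. For these steps, the results of AFM do not cover even $m_n=\lceil\sqrt n\rceil$.

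## 5. Proofs

We write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$ and $W_n=W(X_n)$. The constant $C$ may change from line to line. Proximal maps are 1-Lipschitz. We use three standard facts.

- For martingale increments and $p\ge2$, $\|\sum M_k\|_{L^p}\le C(\sum\|M_k\|_{L^p}^2)^{1/2}$. This follows from Burkholder's inequality.
- A martingale converges almost surely on the event that its conditional variances are summable (Hall and Heyde, 1980, Theorem 2.17).
- Suppose nonnegative adapted sequences satisfy $\mathbb E_nV_{n+1}\le(1+A_n)V_n+B_n-D_n$, with $\sum(A_n+B_n)<\infty$ almost surely. Then almost surely $V_n$ converges and $\sum D_n<\infty$ (Robbins and Siegmund, 1971).

### 5.1 Proofs for Section 2

**Proof of Lemma 1.** Drop the index $n+1$ from $\gamma,\eta,\zeta,\delta,Q$. Put $\Delta=\theta_{n+1}-\theta_n$, $y=\theta_n-\theta_\star$ and $y'=y+\Delta$. The vector $s=-\Delta/\gamma-\nabla f(\theta_n)-\eta$ belongs to $\partial g(\theta_{n+1})$. With $J=\langle s+\nabla f(\theta_n),y'\rangle$,
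$$\|y'\|^2=\|y\|^2-\|\Delta\|^2-2\gamma J-2\gamma\langle\eta,y'\rangle.$$

Convexity of $f$ and $g$ and the descent lemma give $J\ge\Phi_{n+1}-\frac L2\|\Delta\|^2$.

Next, put $D=\nabla f(\theta_n)-\nabla f(\theta_\star)$. Since $-\nabla f(\theta_\star)\in\partial g(\theta_\star)$, monotonicity of $\partial g$ and cocoercivity of $\nabla f$ give
$$J\ge\langle D,y+\Delta\rangle\ge\|D\|^2/L-\|D\|\|\Delta\|\ge-\tfrac L4\|\Delta\|^2.$$

Average the two bounds with weights $\kappa$ and $1-\kappa$, and use $\gamma L/2\le1-\kappa$:
$$\|y'\|^2\le\|y\|^2-2\kappa\gamma\Phi_{n+1}-\kappa^2\|\Delta\|^2-2\gamma\langle\eta,y'\rangle.$$
The case $\eta=0$ proves the first claim. Substituting (1) gives
$$V_{n+1}\le V_n-2\kappa\gamma\Phi_{n+1}-\kappa^2\|\Delta\|^2-2\langle\Delta,r_n\rangle-2\langle y',\zeta\rangle+\|r_{n+1}\|^2.$$
Inequality (2) now follows from
$$2|\langle\Delta,r_n\rangle|\le\tfrac{\kappa^2}2\|\Delta\|^2+\tfrac2{\kappa^2}\|r_n\|^2,\qquad\|\theta_{n+1}-\hat\theta_n\|\le\gamma\|\eta\|\le\sqrt{3Q},$$
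and from $\|\Delta\|^2\ge\delta^2/2-\gamma^2\|\eta\|^2$.

Finally, $g(\theta_{n+1})-g(\theta_n)\le\langle s,\Delta\rangle$ and the descent lemma give
$$\Phi_{n+1}-\Phi_n\le-\tfrac\kappa\gamma\|\Delta\|^2-\langle\eta,\Delta\rangle\le-\tfrac\kappa{2\gamma}\|\Delta\|^2+\tfrac\gamma{2\kappa}\|\eta\|^2.$$
The same lower bound on $\|\Delta\|^2$ yields (3). ∎

**Proof of Theorem 2.** Given (2), we argue as AFM do. For each $\theta_\star\in\mathcal L$, the last two terms of (2) form a convergent series. Adding its tail to $V_n$ gives a nonincreasing sequence that is bounded below. Hence $V_n$ converges and $\sum\gamma_n\Phi_n<\infty$. Since $r_n\to0$, the distance $\|\theta_n-\theta_\star\|$ converges for each $\theta_\star\in\mathcal L$.

As $\sum\gamma_n=\infty$, we have $\liminf\Phi_n=0$. By boundedness and lower semicontinuity, a subsequence of $\theta_n$ tends to some $\theta_\infty\in\mathcal L$. Taking $\theta_\star=\theta_\infty$ concludes the proof. ∎

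### 5.2 Decomposition of the Monte Carlo error

The general assumptions of Theorem 3 hold in this subsection. Put $\beta=2\alpha/(1+\alpha)\in[0,1]$. The weighted arithmetic-geometric mean inequality gives
$$xy^\beta\le\epsilon y^2+\epsilon^{-\alpha}x^{1+\alpha}\qquad(x,y\ge0,\ \epsilon>0).\tag{4}$$
For a family $G=(G_\theta)_{\theta\in\Theta}$ of measurable functions $\mathsf X\to\mathbb R^d$, let
$$[G]=\sup_\theta|G_\theta|_W+\sup_{\theta\ne\theta'}\frac{|G_\theta-G_{\theta'}|_W}{\|\theta-\theta'\|^\alpha}.$$

The following estimates are standard.

**Lemma 7.** *(i) $\|\pi_\theta\|_W\le C$, $\|\pi_\theta-\pi_{\theta'}\|_W\le C\|\theta-\theta'\|^\alpha$, and $[(P^k_\theta\bar H_\theta)_\theta]\le Ck\rho^k$ for $k\ge1$.*

*(ii) $\sup_n\mathbb EW_n^p\le C$, $\mathbb E_nW^p(X_{n+1}^{(j)})\le CW_n^p$, and $\mathbb E_n\|\eta_{n+1}\|^p\le Cm_{n+1}^{-p/2}W_n^p$. The same holds with any smaller positive exponent.*

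*Proof.* (i) H4 with $k=0$ gives $\pi_\theta W\le(K+1)W(X_0)$. The second bound follows from
$$\pi_\theta-\pi_{\theta'}=\pi_\theta(P_\theta-P_{\theta'})\sum_{k\ge0}(P_{\theta'}^k-\pi_{\theta'}).$$
Let $\tilde P_\theta=P_\theta-\pi_\theta$. The operator $\tilde P_\theta^k$ has norm at most $C\rho^k$ for $|\cdot|_W$, and $P_\theta^k\bar H_\theta=\tilde P_\theta^k\bar H_\theta$. The third bound follows from
$$\tilde P_\theta^k-\tilde P_{\theta'}^k=\sum_{j<k}\tilde P_\theta^j(\tilde P_\theta-\tilde P_{\theta'})\tilde P_{\theta'}^{k-1-j}.$$

(ii) Iterating the drift inequality gives the first two bounds. Within one batch, write $P=P_{\theta_n}$, $m=m_{n+1}$ and $h=\sum_{k\ge0}P^k\bar H_{\theta_n}$. Then $|h|_W\le C$ and
$$m\eta_{n+1}=\sum_{j=1}^m\{h(X^{(j)})-Ph(X^{(j-1)})\}+Ph(X^{(0)})-Ph(X^{(m)}).$$
Apply Burkholder's inequality conditionally on $\mathcal F_n$. Jensen's inequality gives the smaller exponents. ∎

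The next lemma makes the change of target law telescope. It is akin to the sewing lemma for exponents below one (Broux and Zambotti, 2021), and the construction is a paraproduct in the sense of Bony (1981).

**Lemma 8.** *There is a linear map $G\mapsto I_G$, defined for $[G]<\infty$, such that $I_G:\Theta\to\mathbb R^d$ is continuous, $\sup\|I_G\|\le C[G]$, and*
$$\|(\pi_\theta-\pi_{\theta'})G_{\theta'}-I_G(\theta)+I_G(\theta')\|\le C[G]\,\|\theta-\theta'\|^\beta.$$
*For $\alpha\in\{0,1\}$ we take $I_G=0$.*

*Proof.* If $\alpha\in\{0,1\}$, then $\beta=\alpha$ and Lemma 7 applies. Otherwise let $\tau=\beta/2$, so that $0<\tau<\min(\alpha,1/2)$. We may assume $[G]\le1$.

The maps $\theta\mapsto\pi_\theta$ and $\theta\mapsto G_\theta$ take values in Banach spaces. They are bounded and $\alpha$-Hölder, hence $\tau$-Hölder. Extend them to the closure of $\Theta$ by continuity, and then to $\mathbb R^d$ by composing with the projection onto that closed convex set.

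For $j\ge0$, let $\pi^j$ and $G^j$ be their convolutions with a smooth compactly supported probability density scaled by $2^{-j}$. Put $\nu^0=\pi^0$ and $\nu^j=\pi^j-\pi^{j-1}$, so that $\pi=\sum_j\nu^j$. With $t=\|\theta-\theta'\|$, the usual mollifier estimates read
$$\|\nu^j_\theta\|_W+|G^j_\theta-G_\theta|_W\le C2^{-j\tau},$$
$$\|\nu^j_\theta-\nu^j_{\theta'}\|_W+|G^j_\theta-G^j_{\theta'}|_W\le C\min(t^\tau,2^{j(1-\tau)}t).$$

Define $I_G(\theta)=\sum_j\nu^j_\theta G^j_\theta$. This series converges uniformly, is bounded by $C$, and is linear in $G$. Moreover,
$$I_G(\theta)-I_G(\theta')-(\pi_\theta-\pi_{\theta'})G_{\theta'}=\sum_j\Big\{(\nu^j_\theta-\nu^j_{\theta'})(G^j_{\theta'}-G_{\theta'})+\nu^j_\theta(G^j_\theta-G^j_{\theta'})\Big\}.$$
The norm of the right side is at most
$$Ct\sum_{2^jt\le1}2^{j(1-2\tau)}+Ct^\tau\sum_{2^jt>1}2^{-j\tau}\le Ct^{2\tau}.\qquad∎$$

Set
$$\varrho=\sqrt\rho,\qquad u_n=\sup_{j\ge0}\varrho^jw_{n+j},\qquad\varepsilon_n=\gamma_n^2/m_n+u_n^{1+\alpha}.$$
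Then $w_n\le u_n\le\bar\gamma$ and $u_{n+1}\le u_n/\varrho$. If $w_n$ is nonincreasing, then $u_n=w_n$.

**Proposition 9.** *There is an adapted sequence $r_n$ such that, with $\zeta_{n+1}$ given by (1) and $b_{n+1}=\mathbb E_n\zeta_{n+1}$,*
$$\|r_n\|\le Cu_{n+1}W_n,\qquad\mathbb E_nQ_{n+1}^{p/2}\le C\Big(\frac{\gamma_{n+1}^2}{m_{n+1}}+u_{n+1}^2\Big)^{p/2}W_n^p,\tag{5}$$
$$\|b_{n+1}\|\le C\big(\varepsilon_{n+1}W_n^2+u_{n+1}W_n\delta_{n+1}^\beta+\chi_{n+1}\big).\tag{6}$$
*Here $\chi_n=0$ if $\alpha\in\{0,1\}$. Otherwise $\chi_n=w_n^\alpha\delta_n^2/\gamma_n+\iota_n$, where $\iota_n\ge0$ is deterministic and $\sum\iota_n\le C$.*

*Proof.* Let $N_n=m_1+\dots+m_n$, and put $\bar w(t)=w_n$ for $N_{n-1}<t\le N_n$. Define
$$R_{n,\theta}=\sum_{k\ge1}\bar w(N_n+k)\,P_\theta^k\bar H_\theta,\qquad r_n=R_{n,\theta_n}(X_n)+I_{R_n}(\theta_n).$$
The first part of $r_n$ is a corrector of the kind used in the perturbed test function method (Kushner and Yin, 2003), with one weight per sample.

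Since $\bar w(N_n+k)\le\varrho^{-k}u_{n+1}$, Lemma 7 gives $[R_n]\le Cu_{n+1}$. With Lemmas 7(ii) and 8, this proves (5).

Fix $n$, drop the index $n+1$ from $\gamma,m,w,u,\delta,X^{(j)}$, and write $G=R_{n+1}$. Then $[G]\le Cu$ and $\pi_\theta G_\theta=0$. Splitting the series for $R_n$ at $k=m$ gives
$$R_{n,\theta_n}(X_n)=\mathbb E_n[\gamma\eta_{n+1}+G_{\theta_n}(X_{n+1})].$$
Therefore $b_{n+1}=B_1+B_2+B_3$, where
$$\begin{aligned}
B_1&=\mathbb E_n\big[(G_{\theta_{n+1}}-G_{\theta_n})(X_{n+1})-\pi_{\theta_n}(G_{\theta_{n+1}}-G_{\theta_n})\big],\\
B_2&=\mathbb E_n\big[(\pi_{\theta_n}-\pi_{\theta_{n+1}})G_{\theta_{n+1}}-I_G(\theta_n)+I_G(\theta_{n+1})\big],\\
B_3&=I_{R_{n+1}-R_n}(\theta_n).
\end{aligned}$$

*The term $B_1$.* We reveal the batch one sample at a time. Put $\vartheta_{-1}=\theta_n$ and
$$\vartheta_j=\operatorname{Prox}_{\gamma,g}\Big(\theta_n-\gamma\nabla f(\theta_n)-w\sum_{i=1}^j\bar H_{\theta_n}(X^{(i)})\Big),\qquad0\le j\le m.$$
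Then $\vartheta_0=\hat\theta_n$, $\vartheta_m=\theta_{n+1}$, and $\|\vartheta_j-\vartheta_{j-1}\|\le KwW(X^{(j)})$ for $j\ge1$. Both $\vartheta_j$ and $\vartheta_{j-1}$ are known once the first $j$ samples are drawn. By the Markov property,
$$B_1=\sum_{j=0}^m\mathbb E_n\Big[\big(P_{\theta_n}^{m-j}(X^{(j)},\cdot)-\pi_{\theta_n}\big)(G_{\vartheta_j}-G_{\vartheta_{j-1}})\Big].$$
By H4, the integrand of the $j$-th term has norm at most $Cu\rho^{m-j}W(X^{(j)})\|\vartheta_j-\vartheta_{j-1}\|^\alpha$. Since $W^{1+\alpha}\le W^2$,
$$\|B_1\|\le Cu^{1+\alpha}W_n^2+Cu\rho^m\delta^\alpha W_n.$$
If $\alpha\in\{0,1\}$, then $\alpha=\beta$ and this has the form (6). Otherwise $u=w$, and $m^\alpha\rho^m\le C$ gives
$$u\rho^m\delta^\alpha W_n=w^{1+\alpha}m^\alpha\rho^m(\delta/\gamma)^\alpha W_n\le Cw^{1+\alpha}\Big(W_n^2+\frac{\delta^2}{\gamma^2}\Big)\le Cw^{1+\alpha}W_n^2+C\frac{w^\alpha\delta^2}\gamma.$$

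*The term $B_2$.* We have $\|\theta_{n+1}-\theta_n\|\le\delta+\gamma\|\eta_{n+1}\|$. Lemmas 7 and 8, followed by (4) with $\epsilon=1$, give
$$\|B_2\|\le Cu\delta^\beta+Cu(\gamma m^{-1/2}W_n)^\beta\le Cu\delta^\beta+C\varepsilon_{n+1}W_n^2.$$

*The term $B_3$.* It vanishes if $\alpha\in\{0,1\}$. Otherwise $\bar w$ is nonincreasing, and $\|B_3\|\le C\iota_{n+1}$ with
$$\iota_{n+1}=\sum_{k\ge1}k\rho^k\{\bar w(N_n+k)-\bar w(N_{n+1}+k)\}.$$
The sum over $n$ telescopes and is at most $Cw_1$. ∎

### 5.3 Proof of Theorem 3 and Corollary 4

Let $M_{n+1}=-2\langle\hat\theta_n-\theta_\star,\zeta_{n+1}-b_{n+1}\rangle$. Insert (6) in (2), and apply (4) with $x=C\|\theta_n-\theta_\star\|u_{n+1}W_n$, $y=\delta_{n+1}$ and $\epsilon=\kappa^2/8$. This gives
$$\begin{aligned}V_{n+1}\le{}&V_n-2\kappa\gamma_{n+1}\Phi_{n+1}-\tfrac{\kappa^2}8\delta_{n+1}^2+M_{n+1}+CQ_{n+1}\\&+C(1+\|\theta_n-\theta_\star\|^2)(\varepsilon_{n+1}W_n^2+\chi_{n+1}).\end{aligned}\tag{7}$$
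If $0<\alpha<1$, then (3) gives
$$\chi_k\le Cw_k^\alpha(\Phi_{k-1}-\Phi_k)+Cw_k^\alpha\gamma_k\|\eta_k\|^2+\iota_k.\tag{8}$$

**Proof of (i).** Since $u_n^{1+\alpha}\le\sum_j\varrho^jw_{n+j}^{1+\alpha}$, condition (C) implies $\sum\varepsilon_n<\infty$. By Lemma 7 and (5), the series $\sum\varepsilon_{n+1}W_n^2$ and $\sum Q_n$ have finite expectation. In particular $r_n\to0$ almost surely.

Also $\sum\chi_n<\infty$ almost surely. Indeed, when $0<\alpha<1$, Abel summation bounds the partial sums of the first term of (8) by $Cw_1^\alpha\Phi_0$. The second term has mean at most $Cw_k^{1+\alpha}$.

Take $\mathbb E_n$ in (7). Note that $\delta_{n+1}$ and $\chi_{n+1}$ are $\mathcal F_n$-measurable, and that $\|\theta_n-\theta_\star\|^2\le2V_n+2\|r_n\|^2$. The Robbins–Siegmund theorem shows that, almost surely, $\theta_n$ and $\hat\theta_n$ are bounded and $\sum\delta_n^2<\infty$. Then (6) and (4) give $\sum\|b_n\|<\infty$.

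The series $\sum(\zeta_{n+1}-b_{n+1})$ and $\sum\langle\hat\theta_n,\zeta_{n+1}-b_{n+1}\rangle$ have conditionally centered terms with almost surely summable conditional variances, so they converge. Theorem 2 applies to almost every path. ∎

**Proof of (ii).** Fix $n$. Later steps play no role, so we put $w_k=0$ for $k>n$ in the definitions of $u_k$ and $R_k$. Proposition 9 and (7) hold unchanged for the first $n$ iterations.

Let $c_k=a_k/\gamma_k$ and $c_0=0$. Then $\max c_k\le S_n$ and $\sum_{k\le n-j}|c_k-c_{k+j}|\le jS_n$. Bound the supremum defining $u_k$ by a sum, and use $c_k\le c_{k+j}+|c_k-c_{k+j}|$. This gives
$$\begin{aligned}\sum_kc_ku_k^{1+\alpha}&\le C\sum_kc_kw_k^{1+\alpha}+CS_n,\\ \Big(\sum_kc_k^2u_k^2\Big)^{1/2}&\le C\Big(\sum_kc_k^2w_k^2\Big)^{1/2}+CS_n.\end{aligned}\tag{9}$$
In particular $\sum c_k\varepsilon_k\le CU_n$.

Multiply the $k$-th instance of (7) by $c_k$ and sum. As $\Theta$ is bounded,
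$$2\kappa\sum_ka_k\Phi_k\le\sum_k|c_k-c_{k-1}|V_{k-1}+C\sum_kc_k(Q_k+\varepsilon_kW_{k-1}^2)+C\sum_kc_k\chi_k+\sum_kc_kM_k.$$

Since $2q\le p$, (5) gives $\|V_k\|_{L^q}\le C$ and $\|Q_k\|_{L^q}\le C\varepsilon_k$. The first two sums therefore have $L^q$ norm at most $CU_n$.

The third sum is present only if $0<\alpha<1$. In that case $\Phi_k$ is bounded and $w_k$ is nonincreasing, so Abel summation gives $\sum c_kw_k^\alpha(\Phi_{k-1}-\Phi_k)\le CS_n$. The other terms of (8) contribute at most $C\sum c_kw_k^{1+\alpha}+CS_n\le CU_n$ in $L^q$.

The last sum has mean zero. By Burkholder's inequality, (5) and (9), its $L^p$ norm is at most $C(\sum a_k^2/m_k)^{1/2}+CS_n$. Both bounds follow. ∎

**Proof of Corollary 4.** Let $\Pi$ be the projection onto the ball of center $\theta_0$ and integer radius $R$. It is 1-Lipschitz and, by convexity, maps $\Theta$ into itself. Replace $(P_\theta,\pi_\theta,H_\theta)$ by $(P_{\Pi\theta},\pi_{\Pi\theta},\nabla f(\theta)+\bar H_{\Pi\theta})$. Theorem 3(i) applies to the new algorithm, which has the same law as the original one until it leaves the ball. Take the union over $R$. ∎

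### 5.4 Proof of Theorems 5 and 6

Choosing a kernel according to the current state can destroy a common invariant law. This is well known in adaptive MCMC; see Roberts and Rosenthal (2007). We make Algorithm 1 do so through a coordinate $v$ that stores one bit of the state at scale $w_n$, whatever the batch size. The schedule is monotone throughout.

**The sampler.** Let $\mathsf X=\{0,1\}^2\times\{-1,1\}$, with elements $(h^-,h,s)$. Put $A(0)=0$ and $A(v)=\min(1,v^\alpha)$ for $v>0$. Let $\varsigma=-1$ if $m_n=1$ for all $n$, and $\varsigma=1$ otherwise.

The kernel $P_v$ moves $(h^-,h,s)$ to $(h,h',s')$. Here $h'$ is a fair bit, and $s'$ is an independent sign with mean $\varsigma A(v)(2h^--1)$. After three steps the law is uniform, from any starting point. Thus the uniform law is invariant, and the ergodicity bound holds with $W=1$, $K=8$, $\rho=1/2$. Also,
$$\|P_v(x,\cdot)-P_{v'}(x,\cdot)\|_W=|A(v)-A(v')|\le|v-v'|^\alpha.$$

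**The coordinate $v$.** It ranges over $[0,w_1]$, and $f$ does not depend on it. Its component of $H_\theta$ is $h^--h$, which has mean zero. Its penalty is
$$\psi(v)=\frac34\int_0^v\frac{dt}{m_{k(t)}},\qquad k(t)=\min\{k:w_k\le4t\},$$
where $\min\emptyset=\infty$ and $1/m_\infty=\lim_k1/m_k$. The integrand is nondecreasing and at most one, so $\psi$ is convex and Lipschitz.

Let $J_n$ be the proximal map of $\gamma_n\psi$ on $[0,w_1]$. It is nondecreasing and 1-Lipschitz, and it vanishes on $(-\infty,0]$. The quantity $v+3\gamma_n/(4m_{k(v)})$ is below $w_n$ for $v<w_n/4$ and above $w_n$ for $v>w_n/4$. Hence $J_n(w_n)=w_n/4$.

Write $X_n=(h_n^-,h_n,s_n)$, and start from $v_0=0$, $h_0=0$. The sum of $h^--h$ over a batch telescopes, so
$$v_{n+1}=J_{n+1}\big(v_n+w_{n+1}(h_{n+1}-h_n)\big).\tag{10}$$

Let $\xi_n$ be $w_n$ times the sum of the signs in batch $n$. The proof of Lemma 7(ii) gives $\mathbb E\xi_n^2\le C\gamma_n^2/m_n$. Only the first two signs of a batch depend on bits drawn before it, so
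$$\mathbb E_n\xi_{n+1}=\varsigma\,w_{n+1}A(v_n)\big\{(2h_n^--1)+\mathbf 1_{m_{n+1}\ge2}\,(2h_n-1)\big\}.\tag{11}$$

**Lemma 10.** *There are events $\Omega_n\in\mathcal F_{n-2}$ with $\sum w_n\mathbb P(\Omega_n^c)<\infty$ such that, for all $n$ beyond a deterministic index,*
$$\mathbb E_{n-2}\,\xi_{n+1}\ge\tfrac14w_{n+1}A(w_n/4)\quad\text{on }\Omega_n.$$
*For a constant schedule, the inequality holds almost surely for every $n\ge2$.*

*Proof.* Put $e_1=0$ and $e_{n+1}=\big(e_n+(w_n/4-w_{n+1})h_n\big)_+$. We claim that
$$v_n\le w_nh_n/4+e_n.\tag{12}$$
This holds for $n=1$. If it holds for $n$, the argument of $J_{n+1}$ in (10) is at most $w_{n+1}h_{n+1}+e_{n+1}$. The properties of $J_{n+1}$ then give it for $n+1$.

Call $n$ a *drop* if $w_{n+1}<w_n/2$. The sum of $w_n$ over drops is at most $2w_1$. The sequence $e$ increases only at drops, by at most $w_n/4$. Split the indices with $h_n=1$ and $e_n>0$ into three classes.

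1. The drops.
2. The other indices with $e_{n+1}>0$. At each of these, $e$ decreases by at least $w_n/4$.
3. The other indices with $e_{n+1}=0$. Each ends an excursion of $e$ that began at its own drop $k<n$, and $w_n\le w_k$.

In each class the sum of the $w_n$ is at most $2w_1$. Since $e_n$ is $\mathcal F_{n-1}$-measurable and $h_n$ is a fair bit independent of $\mathcal F_{n-1}$, we obtain $\sum w_n\mathbb P(e_n>0)\le12w_1$.

Let $\Omega_n=\emptyset$ if $n-1$ is a drop, and $\Omega_n=\{e_{n-1}=0\}$ otherwise. Then $\sum w_n\mathbb P(\Omega_n^c)<\infty$. On $\Omega_n$ we also have $e_n=0$. By (10) and (12), on this event $v_n=0$ if $h_n=0$, and $v_n=w_n/4$ if $(h_{n-1},h_n)=(0,1)$. The latter pattern has probability $1/4$ given $\mathcal F_{n-2}$.

Suppose that $m_n\ge2$. Then $h_n^-$ is a fair bit independent of $(\mathcal F_{n-1},h_n)$, which determines $v_n$. The first term in (11) thus has mean zero given $\mathcal F_{n-1}$. On $\Omega_n$, the second equals $w_{n+1}A(v_n)\ge0$. The bound follows.

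Suppose instead that $m_k=1$ for all $k$. Then $h_n^-=h_{n-1}$, and $J_n$ vanishes up to $3w_n/4$. On $\Omega_n\cap\{h_{n-1}=1\}$, the argument of $J_n$ is at most $w_{n-1}/4\le w_n/2$, so $v_n=0$. Since $\varsigma=-1$, (11) equals $w_{n+1}A(v_n)$ on $\Omega_n$, and the bound follows again.

One of these two cases applies for all large $n$. A constant schedule has no drops, so $e_n\equiv0$. ∎

**Proof of Theorem 5.** If $\sum\gamma_n<\infty$, take exact gradients, $g$ the convex indicator of $[0,1]$, $\theta_0=1$ and $f(\theta)=c\theta$ with $0<c\sum\gamma_n<1$. The iterates stop short of the minimizer $0$.

For the other two conditions, let $\theta=(z,v)$ with $z$ in the closed unit disk of $\mathbb C\simeq\mathbb R^2$. Take $z_0=1$, $f=0$, $g=\psi(v)$ on $\Theta$, and
$$H_\theta(h^-,h,s)=(-isz,\ h^--h).$$
All the assumptions hold. The point $z_{n+1}$ is the projection of $z_n(1+i\xi_{n+1})$ onto the disk. Thus
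$$z_n=e^{i\varphi_n},\qquad\varphi_n=\sum_{k\le n}\arctan\xi_k.$$
The increments of $\varphi_n$ lie in $(-\pi/2,\pi/2)$, so $z_n$ converges only if $\varphi_n$ has a finite limit.

*Suppose that $\sum\gamma_n^2/m_n=\infty$.* Use this example with $A$ replaced by $0$. The $\xi_n$ are then independent and symmetric, with variance $\sigma_n^2=\gamma_n^2/m_n\le\bar\gamma^2$ and $\mathbb E\xi_n^4\le3\sigma_n^4$. The Paley–Zygmund inequality gives $\mathbb P(|\xi_n|\ge\sigma_n/2)\ge3/16$. Hence the bounded centered variables $\arctan\xi_n$ have non-summable variances. By the three-series theorem and the zero-one law, $\varphi_n$ diverges almost surely.

*Suppose that $\sum\gamma_n^2/m_n<\infty$ and $\sum w_n^{1+\alpha}=\infty$.* Then $w_n\to0$, so $w_{n+1}A(w_n/4)\ge w_{n+1}^{1+\alpha}/4$ for large $n$. By (11), $|\mathbb E_{n-2}\xi_{n+1}|\le2w_n$ always. Lemma 10 therefore gives $\sum\mathbb E_{n-2}\xi_{n+1}=+\infty$ almost surely.

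The variables $\xi_{n+1}-\mathbb E_{n-2}\xi_{n+1}$ are sums of three martingale increment sequences, each with summable variances. Hence $\sum\xi_n=+\infty$, while $\sum\xi_n^2<\infty$, almost surely. Since $|\arctan\xi-\xi|\le\xi^2$, we conclude that $\varphi_n\to+\infty$. ∎

**Proof of Theorem 6.** The upper bound is Theorem 3(ii) with $a_k=1$. For the lower bound, put $w=\gamma/m$.

First take $g$ the convex indicator of $[-1,1]$, $f(\theta)=\theta^2/2$, $\theta_0=1$ and $H_\theta(s)=\theta-s$, with independent fair signs $s$. Each update is a convex combination of points of $[-1,1]$, so
$$\mathbb E\theta_k^2=(1-\gamma)^{2k}+\big(1-(1-\gamma)^{2k}\big)\frac w{2-\gamma}\ge\max\{(1-\gamma)^{2k},\,w/2\}.$$
As $\gamma\le1/2$ and $n\gamma\ge1$, this gives $\mathcal E\ge w/4$ and $\mathcal E\ge(1-e^{-2})/(16n\gamma)$.

Next let $\theta=(t,v)\in[0,1]\times[0,w]$, with the sampler and the coordinate $v$ constructed above. Put $\mu=A(w/4)/(8m)$ and take
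$$f(\theta)=\mu t,\qquad g=\psi(v)\ \text{on }\Theta,\qquad H_\theta=(\mu-s,\ h^--h),\qquad t_0=1.$$
This problem belongs to $\mathcal C_\alpha$, and $\min F=0$.

Let $y_k=1-t_k$ and $\xi'_k=\xi_k-\gamma\mu$. Then $y_{k+1}$ is the projection of $y_k-\xi'_{k+1}$ onto $[0,1]$, and $\mathbb E(\xi'_k)^2\le C\gamma w$. Lemma 10 gives $\mathbb E_{k-2}\xi'_{k+1}\ge\gamma\mu$ for $k\ge2$. Using $|y_k-y_{k-2}|\le|\xi'_k|+|\xi'_{k-1}|$, we get
$$\mathbb Ey_{k+1}^2\le\mathbb E(y_k-\xi'_{k+1})^2\le\mathbb Ey_k^2-2\gamma\mu\,\mathbb Ey_{k-2}+C\gamma w.$$
Sum over $2\le k\le n+2$ and use $\mathbb Ey_2^2\le C\gamma w$. This gives $\mu\sum_{k\le n}\mathbb Ey_k\le Cnw$.

Since $\Phi_k\ge\mu(1-y_k)$, we obtain $\mathcal E\ge\mu-Cw$. Together with $\mathcal E\ge w/4$, this yields $\mathcal E\ge\mu/(1+4C)$. Finally, $\mu\ge\gamma^\alpha m^{-1-\alpha}/32$. ∎
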